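# The Optimal Ticket Size for Unlearning Halfspaces and Classes of Bounded Hollow Star Number

Claude

*Autonomous unpublished manuscript*

## Abstract

In ticketed unlearning, each user receives a ticket at training time and returns it when asking to be deleted. Cherapanamjeri, Garg, Rajaraman, Sekhari and Shetty (2025) bounded the ticket size for realizability testing by the star number of the hypothesis class. They asked whether a bounded *hollow* star number, a property that halfspaces have, already gives polylogarithmic tickets.

We show that it does not, and we determine the optimal size. For $n$ samples, star number $\mathfrak s$ and constant hollow star number $r$, the worst-case space complexity is $\widetilde\Theta(\min\{\mathfrak s,n\}^{1-1/(r-1)})$. For halfspaces in any fixed dimension $d\ge2$, it is $\widetilde\Theta(n^{1-1/(d-1)})$. This is polylogarithmic in the plane and about $\sqrt n$ in three dimensions. The same bound is tight for the hard-margin SVM through the origin. Our schemes are deterministic and exact, and they allow any number of deletions. Our lower bounds hold for approximate unlearning, even when the server stores a constant fraction as many bits as the hard instance has points.

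We also show that every proper learner for halfspaces needs space $n^{1-O(1/d)}$, even on separable data, and that testing with margin $\gamma$ costs $n^{1-\Theta(\gamma^2)}$. Finally, for at most $k$ deletions, we replace the known upper bounds, which are exponential in $k$, with tight polynomial ones.

## 1 Introduction

A learner that honors deletion requests must be able to produce the answer it would have given without the deleted data (Cao and Yang, 2015). Keeping the whole training set makes this possible, and a server working alone often cannot do much better. Ghazi et al. (2023) therefore introduced the *ticketed* model. Each user keeps a small part of the learner's state, and the learner sees that part again only if the user leaves.

Cherapanamjeri et al. (2025), henceforth CGRSS, studied this model for *realizability testing*, the task of deciding whether some hypothesis in a class fits the surviving data. They gave a scheme whose tickets are nearly linear in the star number of the class. The star number is unbounded already for halfplanes, so this scheme saves nothing for linear classifiers.

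The hollow star number of halfspaces in $\mathbb R^d$, on the other hand, is at most $d+2$. CGRSS used it to handle a constant number of deletions. Their Open Problem 2 asks whether it also gives polylogarithmic tickets for arbitrary deletions. For halfspaces in a fixed dimension $d\ge2$, we know of no earlier sublinear ticketed scheme for this task, and of no earlier polynomial lower bound. We address the quantitative question behind their problem:

> *How long must tickets be for linear classifiers, and for classes of bounded hollow star number in general?*

### 1.1 Our Contributions

Table 1 summarizes the bounds for realizability testing.

| | Central, $\le k$ deletions | Ticketed, $\le k$ deletions | Ticketed, any deletions |
|---|---|---|---|
| Upper bounds of CGRSS | $\widetilde O(k\,r^k)$ | $\widetilde O(k\,r^k)$ | $\widetilde O(\min\{\mathfrak s,n\})$ |
| **Hollow star number $r$** | $\widetilde\Theta(k^{r-1})$ | $\widetilde\Theta(k^{r-2})$ | $\widetilde\Theta(\min\{\mathfrak s,n\}^{1-\frac1{r-1}})$ |
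| **Halfspaces in $\mathbb R^d$** | $\widetilde\Theta(k^{d})$ | $\widetilde\Theta(k^{d-2})$ | $\widetilde\Theta(n^{1-\frac1{d-1}})$ |

*Table 1. Space complexity for constant $r,d\ge2$, up to factors polylogarithmic in $n$ and the domain size. Lower bounds are for a worst-case class or finite domain. In the first two columns, $n$ is at least a suitable polynomial in $k$.*

**The Hollow Star Number Sets the Exponent.** The answer to the open problem is yes for $r=2$ and no for every $r\ge3$. A bounded hollow star number nevertheless always gives a polynomial saving.

**Informal Theorem 1** (Theorems 3.1 and 3.3). *Every class with star number $\mathfrak s$ and constant hollow star number $r$ has an exact scheme with tickets of size $\widetilde O(\min\{\mathfrak s,n\}^{1-1/(r-1)})$. No better bound in terms of these parameters is possible.*

We also prove a corrected form of the proposed statement. If the server may store $O(\mathfrak s)$ examples, then tickets of $O(r\log n)$ examples suffice (Theorem 3.2).

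**Halfspaces.** The general theorem gives halfspaces the exponent $1-1/(d+1)$. Their true exponent is smaller.

**Informal Theorem 2** (Theorems 5.1 and 5.3). *For linear separability in $\mathbb R^d$, and for the hard-margin SVM through the origin, the optimal ticket size is $\widetilde\Theta(n^{1-1/(d-1)})$.*

**Other Learners and Margins.** One could try to escape the lower bound by assuming separable data and choosing a separator that is easy to unlearn. Another option is to assume a margin. Neither gives polylogarithmic tickets.

**Informal Theorem 3** (Theorems 5.5 and 5.6). *Every learner that outputs a consistent halfspace on separable data needs space $n^{1-O(1/d)}$. Testing separability with margin $\gamma$, in unrestricted dimension, costs $n^{1-\Theta(\gamma^2)}$.*

### 1.2 Technical Overview

**Large Requests Bring Their Own Memory.** With an erasure code, any $k$ tickets of size $t$ reveal a message of size $kt$. Large requests can therefore recover the entire dataset. Small requests recover a data structure for $k$ deletions, which we build in size $O(k^{r-1})$. The ticket size is about $\max_k\min\{k^{r-2},n/k\}=n^{1-1/(r-1)}$.

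**From the Dataset to a Core.** To replace $n$ by $\mathfrak s$, we store each redundant example in the tickets of a few examples that imply it. If none of those is deleted, the example is still redundant. Otherwise it comes back with a ticket. A packing argument balances the load and leaves a core of $O(\mathfrak s)$ examples.

**Covering by Lines.** A linear program in $d$ variables can have order $k^d$ different optima after $k$ deletions. We show that they all lie on $O(k^{d-1})$ lines. On a line, feasibility depends only on the first survivor in each of two sorted lists, and tickets can locate these survivors. In the plane we also use the fact that the core consists of $O(\log n)$ convex chains.

**Lower Bounds.** A few *selector* examples, through deletions among themselves, can single out any one of many *secret* examples. The selectors' tickets must then encode which secrets are present. For arbitrary learners, we combine two such instances so that every consistent halfspace solves one of them. Whichever instance the learner tends to solve, it must remember.

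## 2 Formalization of the Problem

**Basic Notation.** We write $[m]=\{1,\dots,m\}$, and $H(\cdot)$ is the binary entropy. The domain $\mathcal X$ is finite, $\mathcal Z=\mathcal X\times\{0,1\}$ is the set of examples, and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has at least two members. A dataset $D$ is a sequence of $n$ examples, one per user. We identify sets of users with their examples. After a request $U\subseteq D$, the users in $D\setminus U$ are the *survivors*.

A set of examples is *realizable* if some $h\in\mathcal H$ is consistent with it. Its *version space* is the set of all such $h$.

**Definition 2.1** (Learning-unlearning schemes; Ghazi et al., CGRSS). A task specifies the valid outputs for each dataset. The algorithm $\mathsf{Learn}(D)$ returns a valid output, a central memory of $M$ bits, and a ticket of $t$ bits for each user. The algorithm $\mathsf{Unlearn}$ receives the central memory together with the examples and tickets of a set $U$ of users. The pair is an *$(\varepsilon,\delta)$-TiLU scheme* if, for all $D$, all $U$ and all sets $E$ of outputs,
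$$\Pr[\mathsf{Unlearn}\text{ outputs an element of }E]\le e^{\varepsilon}\Pr[\mathsf{Learn}(D\setminus U)\text{ outputs an element of }E]+\delta .$$
Its *space complexity* is $\max\{M,t\}$. A *central* scheme has $t=0$. An *exact* scheme is deterministic and has $\varepsilon=\delta=0$.

As in CGRSS, there is one request and running time is unrestricted. Unless stated otherwise, lower bounds hold for every $\varepsilon$ and every constant $\delta<1/2$.

**Definition 2.2** (Hanneke and Yang, 2015; Bousquet et al., 2020). The *star number* $\mathfrak s$ is the largest size of a realizable set that remains realizable when any one label is flipped. The *hollow star number* is the largest size of an inclusion-minimal unrealizable set.

Throughout, $r\ge2$ is an upper bound on the hollow star number.

**Further Notation.** Upper bounds are stated in *words* of $\lceil\log_2(n|\mathcal Z|)\rceil$ bits. A user holding the $c$-th occurrence of the example $z$ has the *record* $(z,c)$, which fits in a word. In our schemes the server stores $n$, and every ticket includes its owner's position and record. A central scheme treats a request with $c$ copies of $z$ as deleting the first $c$ occurrences, which leaves the same surviving multiset.

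## 3 Does Bounded Hollow Star Number Imply Short Tickets?

### 3.1 Polylogarithmic Tickets Are Impossible

**Theorem 3.1.** *Let $r\ge2$ and $m\ge8r^2$. There is a class on at most $m$ points, with hollow star number and Littlestone dimension at most $r$, for which every $(\varepsilon,\delta)$-TiLU scheme for realizability testing on datasets of size at most $m$ satisfies*
$$M+2r\,m^{1/(r-1)}\,t\ \ge\ (1-H(\delta))\lfloor m/2\rfloor .$$
*In particular, its space complexity is $\Omega(m^{1-1/(r-1)}/r)$.*

Open Problem 2 of CGRSS asks for space $\mathrm{poly}(r^r,\log|\mathcal Z|,\log n)$. Taking $r=3$ and $m=n$ gives a lower bound of $\Omega(\sqrt n)$ with $|\mathcal Z|\le2n$, so the answer is negative.

### 3.2 A Matching Upper Bound

The star number bound of CGRSS (their Theorem 4.5) puts $O(\mathfrak s\log n)$ examples in every ticket. We first show that the dependence on $\mathfrak s$ can be moved entirely to the server.

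**Theorem 3.2.** *Every class has an exact scheme that outputs the version space of the survivors, with central memory of $O(\min\{\mathfrak s,n\})$ words and tickets of $O(r\log n)$ words.*

Combining this with the data structure of Section 4 gives our main upper bound for general classes.

**Theorem 3.3.** *Let $\mathcal H$ have star number $\mathfrak s$ and hollow star number at most $r$, and let $m=\min\{\mathfrak s,n\}$. There is an exact scheme for realizability testing under arbitrary deletions, with central memory of $O(1)$ words and tickets of*
$$O\big(m^{1-1/(r-1)}+r\log n\big)\ \text{words}.$$

The class in Theorem 3.1 has star number at most $m$. The two theorems therefore match up to factors polynomial in $r$ and $\log(n|\mathcal Z|)$.

## 4 Unlearning a Bounded Number of Points

Suppose that requests contain at most $k$ points. CGRSS (their Theorem 5.4) store $O(k\,r^k)$ examples. For fixed $r$, polynomial space in $k$ is enough. The proof uses only the following property.

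**Definition 4.1.** An *$r$-local test* is specified by a family of forbidden sets, each of at most $r$ examples. It answers No exactly when the dataset contains a forbidden set.

Realizability testing is $r$-local, with the minimal unrealizable sets forbidden.

**Lemma 4.2.** *Every $r$-local test has an exact central scheme for at most $k$ deletions that uses $O(k^{r-1}+r)$ words.*

**Theorem 4.3.** *Fix $r\ge2$ and allow at most $k$ deletions. For every class of hollow star number at most $r$, realizability testing has an exact central scheme with $O(k^{r-1})$ words and an exact ticketed scheme with $O(k^{r-2}+\log k)$ words. For each $k$, some such class requires $\Omega(k^{r-1})$ and $\Omega(k^{r-2})$ bits respectively, on datasets of size $O(k^{r-1})$.*

## 5 Optimal Schemes for Halfspaces

In this section labels are $\pm1$, and halfspaces are affine and restricted to a finite set $\mathcal X\subset\mathbb R^d$.

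We prove the upper bound for a more general task. A *linear system* assigns to each example $z$ a constraint $\ell_z(\theta)\ge0$, where $\ell_z:\mathbb R^d\to\mathbb R$ is affine. Let $P(S)$ be the set of points satisfying all constraints of $S$. Let $\mathrm{opt}(S)$ be the point of minimum Euclidean norm in $P(S)$, or $\bot$ if $P(S)$ is empty. The hard-margin SVM through the origin is the case $\ell_{(x,y)}(\theta)=y\langle\theta,x\rangle-1$.

**Theorem 5.1.** *For every linear system in $\mathbb R^d$, there is an exact scheme that computes $\mathrm{opt}$ under arbitrary deletions, with space complexity*
$$O(\log^2n)\ \text{words if }d=2,\qquad O\big(d\,n^{1-1/(d-1)}\big)\ \text{words if }d\ge3 .$$
*The same bounds hold for realizability testing of halfspaces in $\mathbb R^d$. That scheme can also return a separator whenever one exists.*

The geometric fact behind the theorem is the following. Call a point *$k$-reachable* if it equals $\mathrm{opt}(D\setminus U)$ for some $U$ with $|U|\le k$.

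**Lemma 5.2.** *For $d\ge2$, the $k$-reachable points lie on at most $1+k+\dots+k^{d-1}$ lines, each of which can be described by $O(d)$ words.*

The exponent in Theorem 5.1 is optimal.

**Theorem 5.3.** *Let $d\ge3$ and $n\ge16d^4$. There is a set $\mathcal X\subset\mathbb R^d$ of at most $n$ points for which every $(\varepsilon,\delta)$-TiLU scheme for realizability testing of halfspaces, on datasets of size at most $n$, satisfies*
$$M+2d^2n^{1/(d-1)}\,t\ \ge\ (1-H(\delta))\lfloor n/2\rfloor .$$
*The same statement holds for computing the hard-margin SVM through the origin, even on separable datasets.*

Thus $o(n)$ bits of central memory do not reduce the exponent of the ticket size. With bounded deletions, tickets save a factor of about $k^2$ for halfspaces, compared with $k$ in Theorem 4.3.

**Theorem 5.4.** *Fix $d\ge2$ and allow at most $k$ deletions. Realizability testing of halfspaces in $\mathbb R^d$ has an exact central scheme with $O(k^d)$ words. For $d\ge3$ it has an exact ticketed scheme with $O(k^{d-2})$ words. On suitable domains and datasets of size $O(k^d)$, the two models require $\Omega(k^d)$ and $\Omega(k^{d-2})$ bits respectively.*

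**Does a different learner help?** In the original setting of Ghazi et al., the dataset is realizable and the designer may choose any rule that outputs a consistent hypothesis. A lower bound for the SVM does not exclude a better rule. The next theorem covers all rules, including randomized ones and ones that depend on the order of the data.

**Theorem 5.5.** *Let $d\ge7$, $p=\lfloor(d-1)/2\rfloor$ and $n\ge16d^4$, and suppose that $\delta':=e^\varepsilon/4+\delta<1/2$. There is a set $\mathcal X\subset\mathbb R^d$ of at most $n$ points for which every $(\varepsilon,\delta)$-TiLU scheme that learns a consistent halfspace, on separable datasets of size at most $n$, satisfies*
$$M+2d^2n^{1/(p-1)}\,t\ \ge\ (1-H(\delta'))\lfloor n/4\rfloor .$$

Together with Theorem 5.1, this shows that the best proper learner uses space $n^{1-\Theta(1/d)}$.

**Open Problem 1.** The exponent for the best proper learner lies between $1-(2+o(1))/d$ and $1-(1+o(1))/d$. What is its value?

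**Does a margin help?** Let $\mathcal X$ lie in the unit ball, in any dimension. A dataset has *margin $\gamma$* if the convex hulls of its two label classes are at distance at least $2\gamma$, or if one class is empty. In *$\gamma$-margin testing*, the answer must be Yes if the dataset has margin $\gamma$, and No if it is not separable. Otherwise either answer is valid. CGRSS suggested that a constant margin would be needed to improve their bounds. We determine how much it helps.

**Theorem 5.6.** *Let $0<\gamma\le1/8$. In every dimension, $\gamma$-margin testing has an exact scheme with $O(n^{1-\gamma^2/2}+\gamma^{-2})$ words. For all $n$ sufficiently large in terms of $\gamma$, there is a domain of at most $n$ points on which every $(\varepsilon,\delta)$-TiLU scheme needs $\Omega(\gamma^2n^{1-40\gamma^2})$ bits.*

## Conclusion

The star number and the hollow star number together determine the worst-case ticket size for realizability testing. The first gives the base and the second gives the exponent. For halfspaces, we found the exponent in every dimension. These are optimal bounds for families of classes, and they do not characterize each class individually. Finding such a characterization remains open, as does the question of whether improper learners can avoid Theorem 5.5.

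## Appendix A. Discussion of Related Work

**Memory for unlearning.** Ghazi et al. and CGRSS build tickets from trees of mergeable summaries and from successor pointers. We reuse the second device.

Our lower bounds follow the method of CGRSS, who decode a hidden string from the tickets of a few users. Their polynomial ticket lower bound (their Theorem 3.5) uses a class with unbounded hollow star number. Their ticket bound for halfspaces (their Corollary 6.4) is $\Omega(\binom dk/d)$, which is constant in fixed dimension. The lower bound in our Theorem 5.6 adapts their simplex construction, using the designs of Nisan and Wigderson (1994). Radić et al. (2026) prove memorization bounds for specific learners when unlearning sees only the model and the deleted examples.

**Erasure codes and labeling schemes.** Spreading messages so that more shares reveal more information goes back to Rabin (1989) and Albanese et al. (1996). Long et al. (2024) used Reed–Solomon shares in fault-tolerant graph labels, a model close to ticketed unlearning. They also proved an $\Omega(n^{1-1/f}/f)$ label bound for detecting cuts under $f$ vertex faults. Their exponent depends on the number of faults, whereas ours depends on the class and the number of deletions is unrestricted.

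**Few violated constraints.** Lemma 4.2 uses a bounded search tree in the style of Monien (1985), with its last level replaced by counters. For fixed $d$, the $O(k^d)$ bound on the number of optima with at most $k$ violated constraints is classical (Mulmuley, 1993; Matoušek, 1995). Lemma 5.2 is the covering version that our scheme needs. Blum et al. (2025) use a robust hollow star number to study certificates that tolerate corrupted examples.

**Other ingredients.** The decomposition into logarithmically many groups resembles that of Chan (2010). Walking along a convex chain is standard in halfplane reporting (Chazelle et al., 1985). The averaging step in Theorem 5.5 is a tournament argument like that of Ko (1983). The upper bound in Theorem 5.6 uses Maurey's sampling argument (Pisier, 1981).

## Appendix B. General Tools

### B.1 Reconstruction

The following is the standard bound for random access codes (Nayak, 1999).

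**Lemma B.1.** *Let $\sigma$ be uniform in $\{0,1\}^N$, and let $Y$ be a jointly distributed string of $B$ bits. Suppose each $\sigma_j$ can be guessed from $(Y,\sigma_{<j})$ with error $\delta_j$, and the average of the $\delta_j$ is at most $\delta\le1/2$. Then $B\ge(1-H(\delta))N$.*

*Proof.* By the chain rule, Fano's inequality and concavity of $H$,
$$B\ge I(\sigma;Y)=\sum_j\big(1-H(\sigma_j\mid Y,\sigma_{<j})\big)\ge\sum_j(1-H(\delta_j))\ge(1-H(\delta))N.\qquad\square$$

We usually apply the lemma as follows. Suppose the datasets $D_\sigma$ all contain a fixed set $W$ of users. Suppose also that, for fixed requests $U_1,\dots,U_N\subseteq W$, any valid output on $D_\sigma\setminus U_j$ determines $\sigma_j$. Since $\mathsf{Learn}$ never gives an invalid output, $\mathsf{Unlearn}$ does so with probability at most $\delta$. Taking $Y$ to be the central memory and the tickets of $W$ gives
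$$M+|W|\,t\ \ge\ (1-H(\delta))N.\tag{1}$$

### B.2 Code Shares

**Lemma B.2** (Reed–Solomon shares). *Given a message of $b$ words and an integer $\tau\ge1$, one can add $\lceil b/\tau\rceil$ words to each ticket so that any $\tau$ tickets determine the message.*

*Proof.* View words as elements of a field with more than $n$ elements. Split the message into blocks of $\tau$ words, and read each block as a polynomial of degree less than $\tau$. Give user $i$ the values of these polynomials at the $i$-th field element. Interpolation recovers the message. $\square$

For an integer $K\ge1$, the *scales of $K$* are $K,\lfloor K/2\rfloor,\lfloor K/4\rfloor,\dots,1$. Every request with $1\le|U|\le K$ satisfies $k/2<|U|\le k$ for some scale $k$. For $a\ge1$, the sum of $k^a$ over all scales is at most $2K^a$.

To *publish at scale $k$* is to apply Lemma B.2 with $\tau=\lfloor k/2\rfloor+1$. This costs at most $2b/k+1$ words per ticket. To *publish above $K$* is to apply it with $\tau=K+1$. Messages are padded to their worst-case lengths.

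### B.3 Decomposition into a Core and Implied Examples

Let each user $i$ have a set $P_i\subseteq\Omega$, and write $P(S)=\bigcap_{i\in S}P_i$. We say that $S$ *implies* $i$ if $P(S)\subseteq P_i$. A set $G$ is *irredundant* if no $i\in G$ is implied by $G\setminus\{i\}$.

**Lemma B.3.** *Let $c\ge1$. Suppose that whenever $S$ implies $i$, some subset of $S$ of size at most $c$ implies $i$. Then there are a core $C\subseteq D$ and sets $R(i)\subseteq D$ of size $O(c\log n)$ with the following properties.*

1. *The core is a union of at most $1+\log_2n$ irredundant sets, and it is at most twice as large as the largest of them.*
2. *For every $U\subseteq D$, with $R(U)=\bigcup_{i\in U}R(i)$,*
$$P\big((C\cup R(U))\setminus U\big)=P(D\setminus U).$$

*Proof.* A *block* is a set $T\cup\{i\}$ in which $i\notin T$, $|T|\le c$ and $T$ implies $i$. We call $i$ its *head*.

Start with $A=D$, and with $C$ and all $R(i)$ empty. In each round, choose a maximal family of disjoint blocks in $A$, and let $G$ be the uncovered part of $A$. By maximality and the hypothesis, $G$ is irredundant. There are two cases.

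- If $|G|\ge|A|/2$, move $G$ from $A$ to $C$.
- Otherwise, for each chosen block $T\cup\{i\}$, remove the head $i$ from $A$ and add it to $R(j)$ for every $j\in T$.

Stop when $A$ is empty.

A round of the first kind removes at least half of $A$, so there are at most $1+\log_2n$ such rounds. At the first of them $|A|\le2|G|$, and the final core is contained in this $A$. This proves property 1.

A round of the second kind removes at least a $1/(2c+2)$ fraction of $A$, so there are $O(c\log n)$ such rounds. Each adds at most one element to each $R(j)$.

For property 2, put $S=(C\cup R(U))\setminus U$. Since $S\subseteq D\setminus U$, it suffices to show that $S$ implies every survivor $i$. We use backward induction on the round in which $i$ left $A$. If $i\in C\cup R(U)$, then $i\in S$. Otherwise $i$ left as the head of a block $T\cup\{i\}$ with $T\cap U=\emptyset$. The members of $T$ are survivors that left in later rounds. So $S$ implies them, and hence it implies $i$. $\square$

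## Appendix C. Missing Details from Sections 3 and 4

### C.1 Proof of Theorem 3.1

Let $p=r-1$, $N=\lfloor m/2\rfloor$ and $q=\lceil N^{1/p}\rceil$.

*Hypothesis class.* The selectors are the elements of $[p]\times[q]$, arranged in $p$ rows. A *partial transversal* has at most one selector in each row, and a *transversal* has exactly one. Choose a family $\mathcal A$ of $N\le q^p$ transversals, and add a point $x_A$ to the domain for each $A\in\mathcal A$.

For each partial transversal $B$, define a hypothesis $h_B$. It equals $1$ on $B$, equals $1$ on $x_B$ if $B\in\mathcal A$, and equals $0$ elsewhere.

The domain has $pq+N\le m$ points. Indeed, $pq=N$ if $p=1$. If $p\ge2$, then $pq\le2r\sqrt N\le N$, because $N\ge4r^2$. Every hypothesis takes the value $1$ at most $r$ times, so the Littlestone dimension is at most $r$.

*Hollow star number.* Let $S$ be unrealizable. A positive selector *forces* itself, and a positive $x_A$ forces every selector in $A$. Let $B$ be the set of selectors forced by $S$.

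If $B$ has two selectors in one row, then two examples of $S$ are already unrealizable. Otherwise $h_B$ fits all positive examples of $S$, so it errs on a negative one. That example is either a selector in $B$ or the point $x_B$. Together with at most $p$ positive examples that force $B$, it is unrealizable. In both cases $S$ has an unrealizable subset of size at most $r$.

*Unlearning queries.* Let $W$ consist of all selectors, labeled $1$. For $\sigma\in\{0,1\}^{\mathcal A}$, let
$$D_\sigma=W\cup\{(x_A,0):\sigma_A=1\}.$$
Delete $W\setminus A$. The only hypothesis consistent with the surviving selectors is $h_A$, and it fits all survivors exactly when $\sigma_A=0$. Now apply (1) with $|W|=pq\le2r\,m^{1/p}$. $\square$

### C.2 Proof of Theorem 3.2

Let $P_i$ be the set of hypotheses consistent with user $i$. Suppose $S$ implies $i$. Then $S$ together with the flipped example of $i$ is unrealizable, so it has an unrealizable subset of size at most $r$. The part of this subset that lies in $S$ implies $i$. Hence Lemma B.3 applies with $c=r$.

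If $G$ is irredundant, each $i\in G$ has a hypothesis $h_i$ that errs on $i$ and on no other member of $G$. For any $i_0\in G$, the set $G\setminus\{i_0\}$ is realized by $h_{i_0}$, and it remains realizable when any one label is flipped. So $|G|\le\mathfrak s+1$, and $|C|\le\min\{2\mathfrak s+2,n\}$.

Store the records of $C$ centrally, and those of $R(i)$ in ticket $i$. By property 2 of Lemma B.3, the unlearner recovers the version space of $D\setminus U$. $\square$

### C.3 Proof of Lemma 4.2

Call a set of users *bad* if its examples contain a forbidden set. Call $E\subseteq D$ a *cover* if $D\setminus E$ is not bad. Given $U$ with $|U|\le k$, we must decide whether $U$ is a cover.

*Data structure.* Build a tree whose nodes are labeled by sets $A$ of users, with root $\emptyset$.

- If no cover of size at most $k$ is disjoint from $A$, the node is a *dead leaf*.
- Otherwise, if $|A|=r-1$, the node is a *counting leaf*. It stores the size of $N(A)=\{i\in D: A\cup\{i\}\text{ is bad}\}$.
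- Otherwise, choose a cover $E_A$ of size at most $k$ that is disjoint from $A$. The children of the node are the sets $A\cup\{i\}$ for $i\in E_A$.

There are at most $\sum_{j<r}k^j\le2k^{r-1}+r$ nodes. List them in depth-first order. Each needs $O(1)$ words for its type, its new record, its number of children and its counter.

*Unlearning.* Answer No exactly when some node $A$ disjoint from $U$ is a dead leaf, or is a counting leaf with $|N(A)\cap U|<|N(A)|$. The number $|N(A)\cap U|$ can be computed from the examples in $A$ and $U$.

*Correctness.* A dead leaf disjoint from $U$ shows that $U$ is not a cover. A counting leaf as above shows that a bad set $A\cup\{i\}$ survives. So every answer No is correct.

Conversely, suppose $U$ is not a cover. Then some bad set $Q$ with $|Q|\le r$ is disjoint from $U$. Walk down from the root, keeping $A\subseteq Q$. At a node of the third kind, the cover $E_A$ meets $Q$ outside $A$, so some child is still contained in $Q$. The walk therefore ends at a dead leaf or a counting leaf, and this leaf is disjoint from $U$.

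At a counting leaf, $A$ is not bad, because it is disjoint from a cover. Since $|A|=r-1$, we have $Q=A\cup\{i\}$ for some $i\in N(A)\setminus U$. In both cases the answer is No. $\square$

### C.4 Proof of Theorem 3.3

Let $K=\lfloor m^{1/(r-1)}\rfloor$. The server stores the answer for the empty request. At each scale $k$ of $K$, publish the tree of Lemma 4.2 for $k$ deletions. Above $K$, publish the core from the proof of Theorem 3.2, and put $R(i)$ in ticket $i$.

A nonempty request of size at most $K$ recovers a tree that can answer it. A larger request recovers the core, and hence the version space. The ticket length in words is
$$O\Big(K^{r-2}+r+\log n+\frac m{K+1}+r\log n\Big)=O\big(m^{1-1/(r-1)}+r\log n\big).\qquad\square$$

**Remark C.1.** For an arbitrary $r$-local test, take $m=n$ and publish the whole dataset above $K$. The sets $R(i)$ are then unnecessary, and the scheme uses $O(n^{1-1/(r-1)}+r+\log n)$ words.

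### C.5 Proof of Theorem 4.3

The central upper bound is Lemma 4.2. For the ticketed one, store the initial answer and publish the trees at the scales of $k$.

For the lower bounds, use the construction of Section C.1 with $q=\lfloor k/p\rfloor+1$ and all $q^p$ transversals. Requests have size $p(q-1)\le k$, and (1) gives
$$M+(k+r)\,t\ge(1-H(\delta))(k/r)^{r-1}.$$
Both bounds follow, the central one by setting $t=0$. $\square$

## Appendix D. Missing Details from Section 5

We use two standard facts. First, if $\mathrm{opt}(S)\ne\bot$, then $\mathrm{opt}(S)=\mathrm{opt}(B)$ for some $B\subseteq S$ with $|B|\le d$. This follows from the optimality conditions and Carathéodory's theorem for cones. Every reachable point is therefore described by at most $d$ records.

Second, every halfspace on a finite domain has a representation $(w,b)$ with $b\ne0$ and with $\langle w,x\rangle+b\ne0$ on the domain. We call such a representation *strict*.

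### D.1 Proof of Lemma 5.2

Build a tree of affine subspaces with root $\mathbb R^d$. Suppose a node $F$ has dimension at least two and contains a $k$-reachable point. Choose such a point $c_F\in F$ of least norm. The children of $F$ are the nonempty sets $F\cap\{\ell_i=0\}$, where $i$ ranges over the users with $\ell_i(c_F)<0$.

There are at most $k$ such users. Each child misses $c_F$, so it has dimension $\dim F-1$. The tree thus has at most $1+k+\dots+k^{d-1}$ nodes.

We claim that every other $k$-reachable point $v\in F$ lies in a child of $F$. Write $v=\mathrm{opt}(D\setminus U)$. Since $\|c_F\|\le\|v\|$, every point of the open segment from $v$ to $c_F$ has norm less than $\|v\|$, and so violates a surviving constraint. There are finitely many constraints, so one survivor $i$ is violated at points of the segment arbitrarily close to $v$. As $\ell_i(v)\ge0$, this forces $\ell_i(v)=0$ and $\ell_i(c_F)<0$, which proves the claim.

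Hence every $k$-reachable point is some $c_F$ or lies on a node of dimension one. Take these nodes together with the lines $c_F+\mathbb Re_1$. Each line is described by its type and at most $d$ records. $\square$

### D.2 Proof of Theorem 5.1

The server stores a description of $\mathrm{opt}(D)$, which answers the empty request. Let $\mathcal L_k$ be the family of lines from Lemma 5.2.

*Reduction to lines.* Suppose $|U|\le k$, and suppose the unlearner knows $\mathcal L_k$ and a set $S$ of survivors such that
$$P(S)\cap L=P(D\setminus U)\cap L\qquad\text{for all }L\in\mathcal L_k.\tag{2}$$
It outputs the point of least norm in the union of these sets, or $\bot$ if they are all empty. This output is $\mathrm{opt}(D\setminus U)$, because every point in the union is feasible and the optimum, if there is one, belongs to the union.

Parametrize a line $L$ by a real number. On $L$, each constraint is a lower bound, an upper bound, always true, or always false. Ignore those that are always true, and regard those that are always false as the lower bound $+\infty$. Sort the lower bounds and the upper bounds into two lists, with the most restrictive first.

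Then (2) holds whenever $S$ contains the first survivor of every list that has a survivor. Since $|U|\le k$, we may truncate each list to its first $k+1$ entries.

**The case $d\ge3$.** If $d>\sqrt n$, storing the whole dataset meets the bound. Assume therefore that $d\le\sqrt n$. Let $K=\lfloor n^{1/(d-1)}\rfloor$, and publish the dataset above $K$.

Fix a scale $k$ of $K$. Call a user *heavy* if it occurs in more than $k+1$ of the $2|\mathcal L_k|$ truncated lists, and *light* otherwise. There are at most $2|\mathcal L_k|$ heavy users. Publish at scale $k$:

- the lines in $\mathcal L_k$;
- the records of all heavy users;
- the record of the first light user in each truncated list.

In addition, the ticket of a light user contains the record of the next light user in each truncated list in which it occurs. This takes at most $k+1$ words.

Suppose $k/2<|U|\le k$, and let $S$ be the set of survivors whose records the unlearner obtains. Consider the first survivor $i$ of a list. If $i$ is heavy, or is the first light user of the list, then its record is published. Otherwise the preceding light user has been deleted, and that user's ticket names $i$. So $i\in S$, and (2) holds.

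The message at scale $k$ has $O(d\,k^{d-1})$ words for $k\ge2$, and $O(d^2)$ words for $k=1$. The total ticket length is
$$O\Big(dK^{d-2}+d^2+K+\frac n{K+1}\Big)=O\big(d\,n^{1-1/(d-1)}\big).$$

**The case $d=2$.** Constant constraints are handled by a counter. The server stores the number of always false constraints, and the answer is $\bot$ unless all of them are deleted.

Since $\mathcal Z$ is finite, we can rotate coordinates so that no other constraint has a vertical boundary. Each then has one of the two forms $\theta_2\ge f(\theta_1)$ and $\theta_2\le f(\theta_1)$, with $f$ affine.

If some halfplanes imply another, then their intersection with its complement is empty. By Helly's theorem, at most three of them already imply it. Apply Lemma B.3 with $c=3$ to each of the two forms separately. This gives $O(\log n)$ irredundant groups, each of a single form, and sets $R(i)$ of size $O(\log n)$.

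Consider a group $G$ of constraints $\theta_2\ge f_i(\theta_1)$; the other form is symmetric. By irredundancy, each $f_i$ is strictly larger than all the others somewhere. The slopes are therefore distinct, and we order $G$ by increasing slope.

Let $i<j<l$ in this order, and take a point where $f_j$ exceeds both $f_i$ and $f_l$. To the right of this point $f_j>f_i$, and to its left $f_j>f_l$. Thus $f_j>\min\{f_i,f_l\}$ everywhere. It follows that *the members of $G$ violated by any given point are consecutive*.

The ticket of user $i$ contains $R(i)$ and, if $i$ belongs to a group, its at most two neighbors in that group. For each line $L$ and group $G$, choose $B_{L,G}\subseteq G$ of size at most two such that $P(B_{L,G})\cap L=P(G)\cap L$. At each scale $k$ of $n$, publish $\mathcal L_k$ and all sets $B_{L,G}$ with $L\in\mathcal L_k$.

Since $|\mathcal L_k|\le k+1$, this message has $O(k\log n)$ words. Each scale adds $O(\log n)$ words to a ticket, for a total of $O(\log^2n)$.

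Suppose $k/2<|U|\le k$, and again let $S$ be the set of survivors whose records are obtained. Let $\theta\in L\in\mathcal L_k$ violate some $i\in G\setminus U$. Then $\theta$ also violates some $b\in B_{L,G}$. Walk from $b$ to $i$ in the order of $G$. Every constraint on the walk is violated by $\theta$. The first survivor on the walk is either $b$ or a neighbor of a deleted user, so it belongs to $S$.

Hence every point of $P(S)\cap L$ satisfies all surviving members of all groups. It also satisfies $R(U)\setminus U$, which is contained in $S$. Property 2 of Lemma B.3 now gives (2).

**Realizability testing.** Fix a strict representation of each halfspace on $\mathcal X$, scaled so that $b\in\{\pm1\}$. Let $\eta>0$ be the least value of $|\langle w,x\rangle+b|$ over these finitely many representations and all $x\in\mathcal X$. For each $b\in\{\pm1\}$, define a linear system in $\mathbb R^d$ by
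$$\ell^b_{(x,y)}(w)=y(\langle w,x\rangle+b)-\eta .$$
A dataset is separable exactly when one of the two systems is feasible. Run the scheme for both, and return the separator $(\mathrm{opt},b)$ of the first feasible system, if there is one. $\square$

### D.3 From Constraints to Labeled Points

**Lemma D.1.** *Fix a finite family of constraints in $\mathbb R^d$, and let $z_0=(0,+1)$. For every sufficiently small $\eta>0$, one can assign a labeled point $z(\ell)$ to each constraint so that the following holds for every subfamily $S$. A pair $(w,b)$ strictly separates $\{z_0\}\cup z(S)$ if and only if*
$$b>0\quad\text{and}\quad\ell(w/b)>-\eta\ \text{ for all }\ell\in S.$$
*Moreover, $\{z_0\}\cup z(S)$ is separable if and only if $S$ is feasible.*

*Proof.* Write $\ell(\theta)=\langle a,\theta\rangle+c$. For small $\eta>0$, all the numbers $c+\eta$ are nonzero. Let $z(\ell)=(x,y)$ with $x=a/(c+\eta)$ and $y=\mathrm{sign}(c+\eta)$. Strictly separating $z_0$ means $b>0$, and in that case
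$$y(\langle w,x\rangle+b)=\frac{b}{|c+\eta|}\big(\ell(w/b)+\eta\big).$$
This proves the first claim. By Farkas' lemma, an infeasible system remains infeasible when its constraints are relaxed by a sufficiently small amount. There are finitely many subfamilies, so the second claim follows. $\square$

A *probe* consists of a set $W$ of constraints called selectors, constraints $s_1,\dots,s_N$ called secrets, points $v_1,\dots,v_N$, and sets $U_j\subseteq W\cup\{s_1,\dots,s_{j-1}\}$. We require that for each $j$:

- **(P1)** $v_j$ satisfies every constraint outside $U_j\cup\{s_j\}$;
- **(P2)** $(W\setminus U_j)\cup\{s_j\}$ is infeasible.

Let $S_\sigma=W\cup\{s_j:\sigma_j=1\}$. Then $S_\sigma\setminus U_j$ is feasible exactly when $\sigma_j=0$. The request $S_\sigma\cap U_j$ depends only on $\sigma_{<j}$.

**Lemma D.2.** *For $d\ge3$ and $N\ge1$, there is a probe in $\mathbb R^d$ with $N$ secrets, with $|W|\le2d^2N^{1/(d-1)}$, and with every $U_j\subseteq W$.*

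*Proof.* Let $g=\lceil N^{1/(d-1)}\rceil$ and $q=(d-1)g+1$. At least $g^{d-1}\ge N$ vectors $a$ of $d$ positive integers have sum $q$. Choose $N$ of them to index the secrets, and define
$$W=\{\theta_i\le j^2:\ i\in[d],\ j\in[q]\},\qquad s_a:\ \sum_i\frac{\theta_i}{a_i}\ge q+\frac1q,\qquad v_a=(a_1^2,\dots,a_d^2).$$
Let $U_a$ consist of the selectors $\theta_i\le j^2$ with $j<a_i$. The other selectors say exactly that $\theta\le v_a$ coordinatewise. They imply $\sum_i\theta_i/a_i\le q$, which gives (P2).

For another chosen vector $b\ne a$, both $a$ and $b$ have sum $q$, so
$$\sum_i\frac{a_i^2}{b_i}-q=\sum_i\frac{(a_i-b_i)^2}{b_i}\ge\frac1q .$$
Thus $v_a$ satisfies $s_b$, which gives (P1). Finally, $|W|=dq\le d^2g\le2d^2N^{1/(d-1)}$. $\square$

### D.4 Proof of Theorem 5.3

Apply Lemma D.2 with $N=\lfloor n/2\rfloor$. Since $n\ge16d^4$, we have $|W|\le2d^2\sqrt N\le n/\sqrt8$. Hence $|W|+N+1\le n$. Convert the constraints to labeled points by Lemma D.1, and apply (1).

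For the SVM, keep the secrets and reverse the selectors to $\theta_i\ge j^2$. Every constraint now has the form $\langle x,\theta\rangle\ge1$ for a nonzero vector $x$ with nonnegative entries. It is therefore the SVM constraint of the example $(x,+1)$, and every resulting dataset is separable.

Delete the selectors $\theta_i\ge j^2$ with $j>a_i$. The surviving selectors define the region $\theta\ge v_a$, whose point of least norm is $v_a$. This point violates $s_a$ and satisfies every other secret. So the SVM solution equals $v_a$ exactly when $\sigma_a=0$, and (1) applies again. $\square$

### D.5 Proof of Theorem 5.4

*Upper bounds.* Use the two linear systems from the end of Section D.2. A central scheme stores $\mathcal L_k$ and all truncated lists, which takes $O(k^d)$ words. A ticketed scheme uses the construction for $d\ge3$ with $K=k$, without publishing the dataset.

*Ticketed lower bound.* For $d\ge3$ and $k\ge2d^2$, apply Lemma D.2 with $N=\lfloor(k/2d^2)^{d-1}\rfloor$. Then $|W|\le k$, and Lemma D.1 and (1) give $M+kt=\Omega(k^{d-1})$.

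*Central lower bound.* For every $q\ge1$, we construct a probe in $\mathbb R^d$ with $q^d$ secrets, at most $(d+1)q^d$ constraints, and $|U_j|\le d(q-1)$. We use induction on $d$.

For $d=1$, take the selectors $\theta\ge i$ for $i\in[q]$, the secrets $s_j:\theta\le j-\frac12$ for $j\in[q]$, and $v_j=j$. Let $U_j$ contain $s_1,\dots,s_{j-1}$ and the selectors with $i>j$. Then $|U_j|=q-1$, and (P1) and (P2) hold.

Now take a probe in $\mathbb R^{d-1}$ whose points $v_j$ have norm at most $\rho$. Choose $c_1,\dots,c_q\in\mathbb R^{d-1}$ at pairwise distances greater than $2\rho$, and define the affine functions
$$T_i(u)=\|u-c_i\|^2-\|u\|^2.$$
Use coordinates $(u,y)\in\mathbb R^{d-1}\times\mathbb R$. For each $i\in[q]$, add a selector $y\ge T_i(u)$, called *gate $i$*. Also add an $i$-th copy of every old constraint $\ell$, namely
$$y\le T_i(u)+\xi\,\ell(u-c_i),$$
where $\xi>0$ is small. Copies of selectors are selectors. Copies of secrets are secrets, ordered lexicographically by $(i,j)$.

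Let $U_{i,j}$ consist of the $i$-th copy of $U_j$ and all gates other than gate $i$. Let $v_{i,j}=(u,T_i(u))$ with $u=c_i+v_j$.

This point satisfies gate $i$, and it satisfies the $i$-th copy of every constraint that $v_j$ satisfies. For $i'\ne i$ we have $\|u-c_{i'}\|>\rho\ge\|u-c_i\|$, so $T_{i'}(u)>T_i(u)$. For small $\xi$, the point therefore satisfies all $i'$-th copies as well. This proves (P1).

Gate $i$ and the $i$-th copy of $\ell$ together imply $\ell(u-c_i)\ge0$. So (P2) follows from (P2) for the old probe. The size bounds are immediate.

Take $q=\lfloor k/d\rfloor+1$, so that requests have size at most $k$. Apply Lemma D.1, and then Lemma B.1 with $Y$ equal to the central memory. This gives $M\ge(1-H(\delta))(k/d)^d$. $\square$

### D.6 Proof of Theorem 5.5

Take the probe of Lemma D.2 in $\mathbb R^p$ with $N=\lfloor n/4\rfloor$. Then $|W|\le2p^2\sqrt N\le n/16$.

*Datasets.* Use variables $(\theta,\theta',\tau)\in\mathbb R^{2p+1}\subseteq\mathbb R^d$. Each constraint $\langle a,\cdot\rangle+c\ge0$ of the probe has a *left copy* and a *right copy*:
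$$\langle a,\theta\rangle+c\,\tau\ge0,\qquad\qquad\langle a,\theta'\rangle+c\,(1-\tau)\ge0 .$$
Convert all copies to labeled points by Lemma D.1. Choose $\eta$ small enough that every infeasible subfamily of the original probe remains infeasible when relaxed by $2\eta$. The domain has at most $2(N+|W|)+1\le n$ points.

For subfamilies $S,S'$ of the probe, let $[S,S']$ be the dataset consisting of $z_0$, the left copies of $S$ and the right copies of $S'$. Its examples are listed in one fixed global order.

Fix a strict representation $(w,b)$ of every hypothesis. If $b>0$, read $(\theta,\theta',\tau)$ from $w/b$. Call such a hypothesis *left* if $\tau\ge1/2$, and *right* if $\tau<1/2$. Every hypothesis consistent with $z_0$ is left or right. We need two facts.

1. If $S$ or $S'$ is feasible, then $[S,S']$ is separable. Indeed, a point $v$ feasible for $S$ gives the solution $(v,0,1)$, and a point $v$ feasible for $S'$ gives $(0,v,0)$.
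2. If $S$ is infeasible, then no left hypothesis is consistent with $[S,S']$. Otherwise $\theta/\tau$ would satisfy $S$ relaxed by $2\eta$. The symmetric statement holds for $S'$ and right hypotheses.

*The learner favors one side.* Draw $(\sigma,j)$ and $(\sigma',j')$ independently, each uniformly among the pairs whose indexed bit is $0$. Run $\mathsf{Learn}$ on the separable dataset
$$[\,S_\sigma\setminus U_j,\ S_{\sigma'}\setminus U_{j'}\,].$$
Its output is left or right, so one of these events has probability at least $1/2$. The two cases are symmetric, and we assume that it is the event "left". By averaging, fix $(\sigma',j')$ so that this probability is still at least $1/2$. Put $S'=S_{\sigma'}\setminus U_{j'}$, which is feasible.

*Recovering the secret.* For every $\sigma\in\{0,1\}^N$, the dataset $D_\sigma=[S_\sigma,S']$ is separable by fact 1. Deleting the left copies of $U_j$ leaves exactly $[S_\sigma\setminus U_j,S']$. Guess that $\sigma_j=0$ if and only if $\mathsf{Unlearn}$ returns a left hypothesis.

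Let $\sigma$ and $j$ be uniform. If $\sigma_j=1$, then retraining never returns a left hypothesis, by fact 2. The guess is then wrong with probability at most $\delta$.

Conditioned on $\sigma_j=0$, retraining fails to return a left hypothesis with probability at most $1/2$. By Definition 2.1, the guess is then wrong with probability at most $e^\varepsilon/2+\delta$.

The average error is therefore at most $e^\varepsilon/4+\delta=\delta'$. Apply Lemma B.1 to the central memory and the tickets of the left selectors. There are at most $2p^2N^{1/(p-1)}\le2d^2n^{1/(p-1)}$ such tickets, which gives the theorem. $\square$

### D.7 Proof of Theorem 5.6

*Upper bound.* Let $g=\lfloor1/(2\gamma^2)\rfloor+1$ and $r=2g$. Consider the $r$-local test that forbids every set of at most $r$ examples that does not have margin $\gamma$. This test answers Yes on every dataset with margin $\gamma$.

If a dataset is not separable, then the convex hulls of its two classes share a point. Write this point as the mean of a distribution on each class, and draw $g$ independent samples from each distribution. The expected squared distance between the two sample means is at most $2/g<4\gamma^2$. So some set of at most $r$ examples does not have margin $\gamma$, and the test answers No.

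The test therefore solves $\gamma$-margin testing. Since $r-1\le2/\gamma^2$, Remark C.1 gives the stated bound.

*Lower bound.* Let $p=\lfloor1/(16\gamma^2)\rfloor\ge4$, and choose a prime $q\in[n^{2/p},2n^{2/p}]$. For large $n$ we have $q\ge p$ and $pq\le n/2$.

Index coordinates by $[p]\times\mathbb F_q$, viewing $[p]$ as a subset of $\mathbb F_q$. Consider the graphs over $[p]$ of the polynomials of degree at most $\lfloor p/2\rfloor$. They form at least $q^{p/2}\ge n$ sets of size $p$, and any two of them share at most $p/2$ elements. Choose $N=\lfloor n/2\rfloor$ of these sets.

Let $W$ consist of all standard basis vectors $e_i$, labeled $+1$. For each chosen set $A$, include the point $x_A=\frac1p\sum_{i\in A}e_i$ with label $-1$ exactly when $\sigma_A=1$. Now delete the basis vectors outside $A$.

If $\sigma_A=1$, then $x_A$ lies in the convex hull of the surviving positive points, so the answer must be No.

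If $\sigma_A=0$, consider the unit vector $p^{-1/2}\sum_{i\in A}e_i$. Its inner product is $1/\sqrt p$ with every surviving positive point, and at most $1/(2\sqrt p)$ with every negative point. The two hulls are thus at distance at least $1/(2\sqrt p)\ge2\gamma$, so the answer must be Yes.

By (1),
$$M+2p\,n^{2/p}\,t\ge(1-H(\delta))\lfloor n/2\rfloor .$$
Since $1/(20\gamma^2)\le p\le1/(16\gamma^2)$, the space complexity is $\Omega(\gamma^2n^{1-40\gamma^2})$. $\square$
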